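# Exact limits to the efficiency of costly punishment in indirect reciprocity

Claude

*Autonomous unpublished manuscript*

## Abstract

A person with a bad reputation can be sanctioned in two ways: others can withhold help, or they can pay to inflict harm. Among second-order norms, such costly punishment is known to raise payoffs only when withholding help is too weak a deterrent. We show that this conclusion fails for third-order norms. We study the donation game with binary public reputations, deterministic actions, stochastic assessments, and errors in assessment and perception. Stability means strict Nash equilibrium. For every assessment error rate strictly between zero and one half, we determine the supremum of the payoff over all stable norms and all costs and fines of punishment. Apart from one unclassified boundary value, a suitable punishment is efficient exactly when the benefit of help lies in one of three explicit intervals. With 5% assessment errors and no perception errors, the widest is $2.17<b/c<21.17$, whereas second-order norms require $b/c\le 1.11$. In this interval, the best norms let only bad donors punish, and only bad recipients. We also treat fixed punishments, and we show that without perception errors the wide interval disappears if help is divisible.

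## Author summary

Punishment destroys resources, and when reputations are noisy it also hits people who did nothing wrong. Refusing to help therefore looks like the better sanction. Yet refusal has its own drawback: when help is valuable, it is much harsher than deterrence requires. We calculate how well a society with public good-or-bad reputations can do, and when punishment is needed to get there. If help is all or nothing, it can be best for good people to help everyone, and for punishment to occur only when two badly reputed people meet. Such meetings are rare, so little is wasted, but the threat is enough to keep everyone cooperating.

## 1 Introduction

In indirect reciprocity, helping is rewarded through reputation [1]. A social norm prescribes how donors act and how their actions are judged. The best-known stable norms, the leading eight, sanction bad recipients by refusing to help them [2,3]. Donors might instead pay a cost $\alpha$ to impose a fine $\beta$. Punishment of this kind is *efficient* if it allows a stable norm whose payoff exceeds that of every stable norm without it.

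Ohtsuki, Iwasa and Nowak [4] found that the margin of efficiency is narrow. They considered second-order norms, which ignore the donor's own reputation. If help has cost $c$ and benefit $b$, and assessments are wrong with probability $\mu$, punishment can be efficient only when $(1-2\mu)b\le c$. Murase [5] let defection pass for cooperation with probability $\epsilon$, which widens the necessary condition to $(1-2\mu)(1-\epsilon)b\le c$. He named third-order and stochastic norms as open cases. Other studies obtain useful punishment by changing the model, through fading reputations [6] or upstream reciprocity [7].

Glynatsi, Hilbe and Murase [8], building on [9], gave exact conditions for a third-order norm to be an evolutionarily stable strategy (ESS) at arbitrary error rates. They also listed six classes of cooperative ESS with punishment for vanishing errors. Their conditions test a given norm. They do not tell us how large the payoff of an ESS can be, or whether punishment is needed to reach it.

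Here we answer both questions in their model, with assessment and perception errors. Our method is to eliminate the assessment rule from the ESS conditions. What remains are four inequalities in the action rule and the fraction of bad players. They give a lower bound on the payoff lost to sanctions, and explicit norms show that the bound is tight. The outcome differs from the second-order theory in both directions. In part of the range allowed by [4,5], no punishment is efficient. In a wide range that they exclude, a suitable punishment is.

Section 2 describes the model. Section 3 derives the four inequalities (Theorem 1), the optimal payoff over all punishments (Theorem 2), and the region of efficiency (Theorem 3). Section 4 treats (i) a fixed punishment when Standing is stable, (ii) a fixed punishment under vanishing assessment errors, (iii) divisible help, and (iv) rare implementation errors.

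## 2 Model

We use the public assessment model of [2,8]. In an infinite population, randomly matched donors and recipients play a donation game. The donor may cooperate ($C$), defect ($D$), or use one of finitely many punishments. Action $A$ costs the donor $\zeta_A$ and changes the recipient's payoff by $e_A$, where
$$(\zeta_C,e_C)=(c,b),\qquad(\zeta_D,e_D)=(0,0),\qquad(\zeta_P,e_P)=(\alpha,-\beta).$$
We assume $b>c>0$. Each punishment $P$ has its own $\alpha,\beta>0$.

Every player is publicly regarded as good ($G$) or bad ($B$). A *context* $(X,Y)$ lists the reputations of donor and recipient. A norm consists of a deterministic action rule $S(X,Y)$ and an assessment rule $R(X,Y,A)\in[0,1]$, the intended probability that the donor becomes good. We write action rules as words in the order $GG,GB,BG,BB$. For example, $CDCD$ is the discriminator, and $CDCC$ is the action rule of Standing (L1).

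Assessments are reversed with probability $\mu\in(0,1/2)$. Defection is perceived as cooperation with probability $\epsilon\in[0,1)$, and all other actions are perceived correctly. With $\widetilde R=\mu+(1-2\mu)R$, the effective assessment rule is
$$R^*(X,Y,D)=(1-\epsilon)\widetilde R(X,Y,D)+\epsilon\widetilde R(X,Y,C),\qquad R^*(X,Y,A)=\widetilde R(X,Y,A)\ \text{ for }A\ne D.$$
As in [8], a norm is an *ESS* if every rare mutant with a different action rule earns strictly less than the residents. Mutants are judged by the residents' assessment rule.

We use the abbreviations
$$g=b-c,\qquad q=1-2\mu,\qquad\theta=\frac{\mu}{q},\qquad\rho=\frac{\mu}{1-\mu},\qquad k=\frac{c}{1-\epsilon}.$$
Note that $k\ge c$, $1+\theta=(1-\mu)/q$, and $\rho(1+\theta)=\theta$.

Let $W$ be the residents' average payoff from one game in each role. The *loss* of a norm is $L=g-W$, its shortfall from full cooperation. Let $L^0$ be the infimum of $L$ over all ESS when only $C$ and $D$ are available. Let $L^*$ be the infimum over all ESS and all finite sets of punishments. Some punishment is efficient precisely when $L^*<L^0$.

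## 3 Analysis

We first recall the ESS conditions (Section 3.1) and remove the assessment rule from them (Section 3.2). We then bound the loss from below (Section 3.3) and construct norms that approach the bound (Section 3.4). Finally, we determine when these norms need punishment (Section 3.5).

### 3.1 Reputations and best responses

Let $h=h_G$ and $x=h_B=1-h$ be the fractions of good and bad players. Write $r_{XY}=R^*(X,Y,S(X,Y))$ and $r_X=hr_{XG}+xr_{XB}$. Reputations are stationary when
$$h(1-r_G)=x\,r_B. \tag{1}$$
The difference of the two sides has degree at most two in $h$. It is negative at $h=0$ and positive at $h=1$. Hence Eq. (1) has exactly one solution in $(0,1)$.

A player with reputation $X$ receives $u_X$ as a recipient and pays $z_X$ as a donor, where
$$u_X=h\,e_{S(G,X)}+x\,e_{S(B,X)},\qquad z_X=h\,\zeta_{S(X,G)}+x\,\zeta_{S(X,B)}.$$
Put $y_X=u_X-z_X$ and $N=y_G-y_B$. Then $W=hy_G+xy_B$, and
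$$L=\sum_{X,Y}h_Xh_Y\,\ell_{S(X,Y)},\qquad\text{where }\ \ell_C=0,\quad\ell_D=g,\quad\ell_P=g+\alpha+\beta. \tag{2}$$
The long-term benefit of a good reputation [8] is $\Delta v=N/(1-r_G+r_B)$. By Eq. (1),
$$(1-r_G)\Delta v=xN=y_G-W,\qquad r_B\Delta v=hN=W-y_B. \tag{3}$$

Define $Q(X,Y,A)=R^*(X,Y,A)\Delta v-\zeta_A$. The criterion of [8] states that a norm is an ESS if and only if $S(X,Y)$ is the unique maximizer of $Q(X,Y,\cdot)$ in every context.

For completeness, we verify this for any number of actions. Consider a mutant $S'$ with stationary reputation distribution $H_G,H_B>0$, and mark its quantities by primes. Its payoff is $W'=\sum_XH_X(u_X-z'_X)$, and $H_G(1-r_G')=H_Br_B'$. Together with Eq. (3), this gives
$$W'-W=\sum_{X,Y}H_Xh_Y\big[Q(X,Y,S'(X,Y))-Q(X,Y,S(X,Y))\big].$$
The criterion follows, with necessity obtained from mutants that deviate in a single context.

If $\Delta v=0$, defection is the unique best response everywhere. The resulting norm, ALLD, is always an ESS and has loss $g$. Exchanging the labels $G$ and $B$ reverses the sign of $\Delta v$. We may therefore assume that every other ESS has $\Delta v>0$. Its action rule is not constant, because constant rules have $N=0$.

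### 3.2 Eliminating the assessment rule

Fix an action rule $S$ other than ALLD and a fraction $x\in(0,1)$. These determine $N$ and $L$. We ask whether some assessment rule makes $S$ an ESS with this $x$ and with $\Delta v=V$, for some $V>0$.

Assign to the actions the numbers $k_C=k$, $k_D=0$ and $k_P=\alpha$. Define
$$k_X=h\,k_{S(X,G)}+x\,k_{S(X,B)},\qquad K=\max_{X,Y}k_{S(X,Y)}.$$
Consider one context, with prescribed action $A$ and $r=r_{XY}\in[\mu,1-\mu]$.

- **If $A=D$,** every $r$ is possible. Set $\widetilde R=r$ after both $C$ and $D$, and $\widetilde R=\mu$ after punishments.
- **If $A\neq D$,** we need $(r-\mu)V>k_A$. For $A=P$, this is because $P$ must beat $D$ and $R^*\ge\mu$. For $A=C$, beating $D$ means $(1-\epsilon)[r-\widetilde R(X,Y,D)]V>c$. The condition is also sufficient. Set $\widetilde R=r$ after $A$ and $\widetilde R=\mu$ otherwise. Then $A$ beats $D$, and $D$ beats all remaining actions.

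The four contexts can be treated independently. Hence we need $qV>K$, and then $r_X$ can take exactly the values in $(\mu+k_X/V,\,1-\mu]$. The left endpoint is included if $k_X=0$.

By Eq. (3), the required values are $r_G=1-xN/V$ and $r_B=hN/V$. Conversely, if these values are attainable, they satisfy Eq. (1) and give $\Delta v=V$. Thus $V$ must obey three lower and two upper bounds,
$$V>\frac Kq,\qquad V\ge\frac{hN}{1-\mu},\qquad V>\frac{xN+k_G}{1-\mu},\qquad V\le\frac{xN}{\mu},\qquad V<\frac{hN-k_B}{\mu}.$$
A strict bound containing $k_X$ becomes weak if $k_X=0$. This cannot happen for both $G$ and $B$.

A suitable $V$ exists if and only if each lower bound is compatible with each upper bound. Four of the six comparisons give the inequalities below. The other two hold whenever $xN>\theta k_G$ and $hN>(1+\theta)k_B$. These follow from (4b) and (4c), since $k_G,k_B\le K$. We have thus proved the following.

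**Theorem 1.** *Let $S$ be an action rule other than ALLD, and let $x=1-h\in(0,1)$. Some assessment rule makes $S$ an ESS with $\Delta v>0$ and bad fraction $x$ if and only if*
$$x\ge\mu, \tag{4a}$$
$$xN>\theta K, \tag{4b}$$
$$hN-k_B>\theta K, \tag{4c}$$
$$hN-k_B>\rho\,(xN+k_G). \tag{4d}$$

Two consequences will be used repeatedly. First, (4d) gives $h>\mu$. Thus $h,x\ge\mu$ and $hx\ge\mu(1-\mu)$.

Second, for $x=\mu$ the conditions reduce to
$$qN>K. \tag{5}$$
Indeed, this is (4b). It implies (4c), and also (4d), which now reads $qN>(1-\mu)k_B+\mu k_G$. In this case all $r_{XY}$ equal $1-\mu$, so the assessment rule constructed above is deterministic.

### 3.3 A lower bound on the loss

Let $\xi\in(\mu,1/2)$ be the solution of $\xi=\mu+q\xi^2$. Equivalently,
$$\varphi(\xi)=\theta,\qquad\text{where }\ \varphi(x)=x+\frac{\theta x}{1-x}.$$

An ESS that never prescribes $C$ has $L\ge g$. Consider any other ESS, so that $K\ge k$. From Eq. (3) and the definition of $y_G$,
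$$L=g-y_G+xN,\qquad y_G\le hg+x\big[e_{S(B,G)}-\zeta_{S(G,B)}\big]. \tag{6}$$
We distinguish three types of action rule.

**Type I: $S(B,G)=C$, $S(G,B)\ne C$, $S(B,B)\ne C$.** Bad recipients are never helped, so $L\ge xg\ge\mu g$. Eq. (6) gives $L\ge xN-xc$, and hence $L>\theta k-xc$ by (4b). Adding $g$ times this inequality to $c$ times $L\ge xg$ yields $bL>\theta kg$.

Next, $k_B\ge hk$, so (4c) gives $xN>k\varphi(x)$. Therefore
$$L>k\max\{\theta,\varphi(x)\}-xc.$$
The right side decreases for $x\le\xi$. It increases for $x\ge\xi$, because $k\ge c$. Altogether,
$$L\ge\Lambda_1\equiv\max\{\theta k-\xi c,\ \theta kg/b,\ \mu g\}.$$

**Type II: $S(B,G)=C$, $S(G,B)\ne C$, $S(B,B)=C$.** Now $k_B=k$. Condition (4c) and $h\le1-\mu$ give $N>k/q$. By Eq. (6), $L\ge x(N-c)>\theta k-\mu c$. Also $L\ge hxg$. Hence
$$L\ge\Lambda_2\equiv\max\{\theta k-\mu c,\ \mu(1-\mu)g\}.$$

**Type III: $S(B,G)\ne C$ or $S(G,B)=C$.** The bracket in Eq. (6) is at most $g$, so $L\ge xN>\theta k$. Some context prescribes an action other than $C$, and it has frequency at least $\mu^2$. Hence
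$$L\ge\Lambda_3\equiv\max\{\theta k,\ \mu^2g\}.$$

Thus every ESS has $L\ge\min\{g,\Lambda\}$, where $\Lambda=\min\{\Lambda_1,\Lambda_2,\Lambda_3\}$. To describe $\Lambda$ as a function of $b$, define
$$b_1=\frac{\theta k}{\xi},\qquad b_2=\frac kq,\qquad b_3=c+\frac{b_2-c}{1-\mu},$$
$$b_4=c+\frac{\theta k}{\mu(1-\mu)},\qquad b_5=c+\frac{\theta k}{\xi^2},\qquad b_6=c+\frac{\theta k}{\mu^2}.$$
The identity $\varphi(\xi)=\theta$ becomes
$$(1-\xi)(b_1-k)=\theta k. \tag{7}$$

We have $k<b_1<\dots<b_6$. Only $b_4<b_5$ needs an argument. Since $\xi<\mu+q\xi/2$, we have $\xi<2\mu/(1+2\mu)$. The square of this bound is below $\mu(1-\mu)$, because $\mu+4\mu^3<1$.

For $b\le b_2$, we have $\Lambda_1\le\theta k-\mu c$, so $\Lambda=\Lambda_1$. For $b\ge b_2$, we have $\Lambda_1=\mu g\ge\Lambda_2$, and $\Lambda_2\le\Lambda_3$ exactly when $b\le b_4$. This gives the second column of Table 1.

| Benefit | $\Lambda$ | Action rule | Bad fraction $x$ |
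|---|---|---|---|
| $c<b\le b_1$ | $\theta k-\xi c$ | $CPCD$ | $\xi$ |
| $b_1<b\le b_2$ | $\theta kg/b$ | $CDCD$ | just above $\theta k/b$ |
| $b_2<b\le b_3$ | $\theta k-\mu c$ | $CPCC$ | $\mu$ |
| $b_3<b\le b_4$ | $\mu(1-\mu)g$ | $CDCC$ | $\mu$ |
| $b_4<b\le b_5$ | $\theta k$ | $CCCP$ | $\mu$ |
| $b_5<b\le b_6$ | $\theta k$ | $CCCD$ | just above $\sqrt{\theta k/g}$ |
| $b>b_6$ | $\mu^2g$ | $CCCD$ | $\mu$ |

**Table 1. The lower bound $\Lambda$ and norms that approach it.**

### 3.4 Norms that approach the bound

We verify the rows of Table 1 in turn. Whenever punishment is used, we take $\alpha=\delta$ with $0<\delta<k$ and let $\delta\to0$. Thus $K=k$ throughout.

1. **$CPCD$, $b\le b_1$.** Here $N=b+h\beta-x\alpha$ and $k_B=hk$. Choose $x=\xi$ and $\beta=(b_1-b+\delta)/(1-\xi)$, so that $N>b_1$. Then (4a) and (4b) hold, and (4c) follows from Eq. (7). The right side of (4d) tends to $\rho(\theta+1-\xi)k<\theta k$, so (4d) holds for small $\delta$. The loss $xg+hx(\alpha+\beta)$ tends to $\xi(b_1-c)=\theta k-\xi c$.

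2. **$CDCD$, $b_1<b\le b_2$.** Here $N=b$ and $k_G=k_B=hk$. At $x=\theta k/b\in[\mu,\xi)$, Eq. (7) gives $h(b-k)>\theta k>\rho(\theta k+hk)$. Hence all of (4a)–(4d) hold for slightly larger $x$. The loss $xg$ tends to $\theta kg/b$.

3. **$CPCC$, $b_2<b\le b_3$.** At $x=\mu$, we have $N=c+(1-\mu)(g+\beta)-\mu\alpha$. With $\beta=b_3-b+\delta$ this equals $k/q+q\delta$, so Eq. (5) holds. The loss $\mu(1-\mu)\ell_P$ tends to $\theta k-\mu c$.

4. **$CDCC$, any $b>b_3$.** At $x=\mu$, we have $N=c+(1-\mu)g>k/q$. This norm is Standing. It is an ESS with loss $\mu(1-\mu)g$.

5. **$CCCP$, any $b\le b_6$.** Here $N=x\ell_P$. Choose $x=\mu$ and $\beta=b_6-b+\delta$. Then Eq. (5) holds, and the loss $\mu^2\ell_P$ tends to $\theta k$.

6. **$CCCD$, $b_5<b\le b_6$.** Here $N=xg$, $k_G=k$ and $k_B=hk$. At $x=\sqrt{\theta k/g}\in[\mu,\xi)$, we have $xN=\theta k$ and $N>b_1$. Eq. (7) gives $h(N-k)>\theta k=\rho(\theta k+k)$. Hence all of (4a)–(4d) hold for slightly larger $x$, and the loss $x^2g$ tends to $\theta k$.

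7. **$CCCD$, $b>b_6$.** At $x=\mu$, Eq. (5) holds, and the loss is $\mu^2g$.

Since ALLD has loss $g$, the constructions match the lower bound.

**Theorem 2.** *For all $b>c>0$, $0<\mu<1/2$ and $0\le\epsilon<1$, the infimum of the loss over all third-order ESS and all finite sets of punishments is*
$$L^*=\min\{b-c,\ \Lambda\},$$
*with $\Lambda$ as in Table 1. A single punishment suffices to approach it.*

In particular, a positive payoff is possible exactly when $b$ exceeds
$$b_0=c+\theta k-\xi c=c+\xi(b_1-c).$$
Note that $c<b_0<b_1$.

### 3.5 When punishment is efficient

For $b\le b_0$, ALLD is optimal. Rows 2, 4, 6 and 7 of Table 1 do not use punishment either. In all these cases, $L^0=L^*$. It remains to bound $L^0$ in the other three ranges.

Without punishment, a type I rule has $N\le b$. If $b\le b_1$, then (4b) gives $x>\xi$, and (4c) contradicts Eq. (7). So type I requires $b>b_1$. A type II rule has $N\le b-xg\le c+(1-\mu)g$. Since $N>k/q$, it requires $b>b_3$. Consequently,
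$$L^0\ge\min\{g,\theta k\}>\theta k-\xi c=L^*\qquad\text{for }b_0<b\le b_1,$$
$$L^0\ge\min\{\mu g,\theta k\}>\theta k-\mu c=L^*\qquad\text{for }b_2<b\le b_3.$$

For the last range, we use an observation that holds with or without punishment:

> $(\ast)$ Every ESS with $L<\mu(1-\mu)g$ has the action rule $CCCA$ for some $A\ne C$.

To see this, note that Eq. (2) and $hx\ge\mu(1-\mu)$ force $S(G,B)=S(B,G)=C$. Then $N=x\ell_{S(B,B)}-h\ell_{S(G,G)}$, so $N>0$ requires $S(B,B)\ne C$. If also $S(G,G)\ne C$, then $L\ge(h^2+x^2)g\ge g/2$, a contradiction.

Now let $b_4<b<b_5$, and consider an ESS with action rule $CCCD$. Condition (4b) gives $x>x_1\equiv\sqrt{\theta k/g}>\xi$. Condition (4c) gives $L=xN>k\varphi(x)$. Since $\varphi$ is increasing,
$$L^0\ge\min\{\mu(1-\mu)g,\ k\varphi(x_1)\}>\theta k=L^*.$$
This completes the classification.

**Theorem 3.** *Under the assumptions of Theorem 2, let $b\ne b_5$. Some punishment is efficient if and only if*
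$$b\in(b_0,b_1]\ \cup\ (b_2,b_3]\ \cup\ (b_4,b_5).$$
*In the third interval, every ESS that outperforms all punishment-free ESS has the action rule $CCCP$, up to exchanging the labels.*

The last statement follows from $(\ast)$, because Standing is stable there. Since the ESS inequalities are strict, an efficient punishment remains efficient under small changes of $\alpha$ and $\beta$.

The second-order theory allows efficient punishment only for $b\le b_2$ [4,5]. Theorem 3 removes $(b_1,b_2]$ from this range and adds two intervals above it. For $\epsilon=0$ and $\mu=0.05$, the three intervals for $b/c$ are approximately
$$(1.003,\,1.059],\qquad(1.111,\,1.117],\qquad(2.17,\,21.17).$$
As $\mu\to0$, we have $b_4\to c+k$, while $b_5$ grows like $k/\mu$.

The factor by which punishment reduces the loss is unbounded. For $CCCD$, condition (4c) implies $xg>k$, so $L>k^2/g$. Choose $g=k/\sqrt{\mu(1-\mu)}$. Then $(\ast)$ gives $L^0\ge k\sqrt{\mu(1-\mu)}$, whereas $L^*\le\Lambda_3=\theta k$. Hence
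$$\frac{L^0}{L^*}\ge q\sqrt{\frac{1-\mu}{\mu}},$$
which diverges as $\mu\to0$. The fines used here are of order $k/\mu$.

## 4 Special cases

So far, the cost and the fine could be chosen freely. We now fix them, first at finite error rates (Section 4.1) and then for vanishing errors (Section 4.2). Afterwards, we vary two assumptions of the model (Sections 4.3 and 4.4).

### 4.1 A fixed punishment when Standing is stable

Let $b>b_3$, and fix one punishment $(\alpha,\beta)$. By $(\ast)$, only $CCCD$ and $CCCP$ can improve on Standing. For the rule $CCCA$, we have $N=x\ell_A$, $L=x^2\ell_A$ and $K=\max\{k,k_A\}$. The conditions of Theorem 1 become
$$x\ge\mu,\qquad\ell_Ax^2>\theta K,\qquad(1-x)(\ell_Ax-k)-k_Ax>\max\{\theta K,\ \rho(\ell_Ax^2+k)\}. \tag{8}$$
These inequalities are at most quadratic. Let $x_A$ be the infimum of their solutions in $(0,1)$, or $\infty$ if there are none. The infimum of the loss over all ESS is then
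$$\min\{\mu(1-\mu)g,\ \ g\,x_D^2,\ \ \ell_P\,x_P^2\}.$$
The given punishment is efficient exactly when the third entry is strictly the smallest.

As an example, take $c=\alpha=1$ and $\beta=4$, a punishment used in experiments [10]. Let $b=5$, $\mu=0.1$ and $\epsilon=0$. Standing has loss $0.36$. For $CCCD$, Eq. (8) requires $8x^2-9x+2<0$. Thus $x>(9-\sqrt{17})/16$, and the loss exceeds $0.37$. Hence $L^0=0.36$.

Now use $CCCP$. Assign a good reputation with probability $15/16$ after the prescribed action, and a bad reputation otherwise. Then all $r_{XY}=0.85$, so $x=0.15$ and $\Delta v=9x=1.35$. Each prescribed action costs $1$ and improves on defection by $0.75\times1.35=1.0125$ in reputational value. The norm is therefore an ESS. Its loss is $9x^2=0.2025$, about 44% below $L^0$.

### 4.2 A fixed punishment in the limit of vanishing errors

Next, fix $b,c,\epsilon,\alpha,\beta$ and let $\mu\to0$. We exclude the boundary cases $b=k$ and $b+\beta=k$. The six cooperative classes of [8] are indexed by $A=S(G,B)\in\{D,P\}$ and $A'=S(B,G)\in\{C,D,P\}$. All their members approach full cooperation, so we compare their losses to first order in $\mu$. Put
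$$N_0=g-e_A+\zeta_{A'},\qquad K_0=\max\{k,k_A,k_{A'}\},\qquad\lambda_{AA'}=(\ell_A+\ell_{A'})\max\{1,K_0/N_0\}.$$
Call a class *admissible* if $N_0>k_{A'}$. Table 2 lists these quantities.

| $(A,A')$ | Admissible | $\lambda_{AA'}$ |
|---|---|---|
| $(D,C)$ | if $b>k$ | $g$ |
| $(P,C)$ | if $b+\beta>k$ | $(g+\alpha+\beta)\max\{1,\frac{\alpha}{b+\beta}\}$ |
| $(D,D)$ | always | $2\max\{g,k\}$ |
| $(P,D)$ | always | $(2g+\alpha+\beta)\max\{1,\frac{k}{g+\beta},\frac{\alpha}{g+\beta}\}$ |
| $(D,P)$ | always | $(2g+\alpha+\beta)\max\{1,\frac{k}{g+\alpha}\}$ |
| $(P,P)$ | always | $2\max\{g+\alpha+\beta,k\}$ |

**Table 2. Loss per unit of assessment error in the six classes.**

For an admissible class, take the rule $CAA'D$ and $x=t\mu$, with $t>\max\{1,K_0/N_0\}$. Then $N\to N_0$, and (4a)–(4d) hold for small $\mu$. Moreover, $L/\mu\to t(\ell_A+\ell_{A'})$.

Conversely, consider a sequence of ESS with $L=O(\mu)$. Pass to a subsequence on which $S$ is fixed and $x$ converges. Since $S$ is not constant, Eq. (2) forces the limit of $x$ to be $0$ or $1$. If $x\to1$, then $S(B,B)=C$. In that case $k_B\to k$ while $hN\to0$, contradicting (4c).

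Thus $x\to0$ and $S(G,G)=C$. Condition (4c) gives $N_0\ge k_{A'}$. This rules out $S(G,B)=C$, for which $N_0=\zeta_{A'}-c$. Because the boundary cases are excluded, the class is admissible. Finally, (4a), (4b) and $L\ge hx(\ell_A+\ell_{A'})$ give $\liminf L/\mu\ge\lambda_{AA'}$.

We conclude that the optimal loss is $(\lambda+o(1))\mu$, where $\lambda$ is the smallest admissible entry of Table 2. Without punishment, the same argument gives the coefficient $g$ for $b>k$ and $2k$ for $b<k$. Comparing entries, punishment lowers the coefficient if and only if $b<k$ and at least one of the following holds:

1. $\alpha\ne\beta$ and $\alpha+\beta<2(k-g)$;
2. $b+\beta>k$ and $\lambda_{PC}<2k$.

In the first case, the improvement comes from class $(P,D)$ if $\alpha<\beta$. If $\alpha>\beta$, it comes from class $(D,P)$, in which punishment serves as an apology. Class $(P,P)$ never lowers the coefficient.

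This revises the picture for poorly detectable defection, $b<k$. There, no second-order norm sustains cooperation without punishment, and an arbitrarily large fine is efficient when $\mu$ is small enough [5]. Among third-order norms, the class $(D,D)$ already comes within $O(\mu)$ of full cooperation. This class consists of stochastic versions of the secondary sixteen [9]. A punishment with $g+\alpha+\beta\ge2k$ does not improve on its coefficient.

### 4.3 Divisible help

The interval $(b_4,b_5)$ arises because withholding all help is an unnecessarily harsh sanction. To make this precise, let $\epsilon=0$ and $b>b_3$. Allow, in addition, finitely many partial helps, each with cost $tc$ and benefit $tb$ for some $0<t<1$. Set $k_A=\zeta_A$ and $\ell_A=g-e_A+\zeta_A$ for these actions. The proof of Theorem 1 is unchanged.

Suppose an ESS uses full help. Since $k_B=z_B$, Eq. (3) and (4c) give $W-u_B>\theta c$. Equivalently, $b-u_B>L+(1+\theta)c$. Every action satisfies $\ell_A\ge(g/b)(b-e_A)$. Counting only games with bad recipients, we obtain
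$$L\ge x\,\frac gb\,(b-u_B)>\mu\,\frac gb\,\big[L+(1+\theta)c\big],\qquad\text{so}\qquad L>L^{\rm div}\equiv\frac{\theta c\,(1-\mu)g}{b-\mu g}.$$
For $b>b_3$ we have $q(b-\mu g)>c$, and hence $L^{\rm div}<g$. If the largest help used is a fraction $t<1$, the same argument for the game $(tb,tc)$ gives $W\le t(g-L^{\rm div})$. If no help is used, $W\le0$. Thus $L\ge L^{\rm div}$ for every ESS.

For the converse, let good donors withhold a fraction $s$ of their help from bad recipients, and prescribe $C$ in all other contexts. At $x=\mu$, we have $N=s(b-\mu g)$. Eq. (5) holds for $s>c/[q(b-\mu g)]$, a threshold below one. As $s$ decreases to this threshold, the loss $\mu(1-\mu)sg$ tends to $L^{\rm div}$.

Therefore, if $\epsilon=0$, $b>b_3$ and the fractions of help can be chosen freely, no punishment is efficient. When help is all or nothing, punishment recovers much of this advantage. On $(b_4,b_5)$,
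$$\frac{L^*}{L^{\rm div}}=1+\frac{c}{(1-\mu)g}<2.$$

### 4.4 Implementation errors

Finally, return to all-or-nothing help. Suppose an intended cooperation turns into defection with probability $\mu_e<1$, as in [8]. Benefit and cost are then multiplied by $1-\mu_e$.

Where $C$ is prescribed, stability requires $\gamma\Delta v>k$, with $\gamma=\widetilde R(X,Y,C)-\widetilde R(X,Y,D)$. Since $r_{XY}=\widetilde R(X,Y,D)+[1-\mu_e(1-\epsilon)]\gamma$, it follows that $(r_{XY}-\mu)\Delta v>k-\mu_ec$. Conditions (4a)–(4d) thus remain necessary after the substitution
$$(b,c,k)\ \mapsto\ \big((1-\mu_e)b,\ (1-\mu_e)c,\ k-\mu_ec\big).$$
The substitution preserves $k\ge c$, so the lower bounds of Sections 3.3 and 3.5 remain valid. We do not claim that they remain tight.

The bounds on $L^0$ are continuous inside the three intervals. A given ESS also stays an ESS for small $\mu_e$, and its loss varies continuously. Hence, at every interior point of the three intervals, some punishment remains efficient for all sufficiently small $\mu_e$.

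## Discussion

We have determined how far the choice of norm and punishment can raise the payoff of an ESS in the model of [8], under assessment and perception errors. As a function of the benefit, the bound $\Lambda$ has three plateaus, each followed by a rising segment. On the rising segments, withholding help is optimal. Punishment is efficient only on the plateaus, where it supplies the missing deterrence for a pattern of sanctions that would otherwise be unstable or more wasteful.

The widest plateau involves the action rule $CCCP$, which belongs to none of the six classes in [8]. The reason is the order of limits. For a fixed punishment and vanishing errors, two bad players meet too rarely for their behavior to deter anyone. At a finite error rate, such meetings provide a rare and publicly recognizable occasion for a sanction. Even under vanishing errors, the gain persists if the fine grows in proportion to $1/\mu$.

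The quantity $\Delta v$ and the best-response criterion are due to [8], with precursors in [4,9]. Trading the frequency of a sanction against its severity is Becker's idea [11]. That noisy monitoring forces a loss in equilibrium is familiar from repeated games [12,13]. What we add is the elimination of the assessment rule, the tight bound, and the resulting classification.

Several limitations remain. Our results concern which norms are stable, and not which ones evolve. Near the optimum, many of our norms are stable only by a small margin. The exact bound assumes binary public reputations, deterministic action rules, correctly perceived punishments and no implementation errors. Whether a comparably wide region of efficiency exists under private assessment is an open question.
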